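# Online Sampling of Differentially Smooth Spatio-Temporal Signals at a Near-Optimal Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Missing sensor data are often recovered from the prior that temporal differences are smooth on a graph. Mao, Qiu, Li and Gu left open which sampling scheme is optimal for this task. We answer the question up to a small constant factor on every weighted graph, for worst-case squared error, a known first snapshot and no rank constraint. Our scheme is online: it recovers each snapshot before the next is observed. The Laplacian spectrum and the required accuracy determine a Nyquist rate $R$. Over a long horizon, every deterministic scheme must read at least $R$ sensors per instant on average, even with adaptive sampling and batch recovery. The proposed Determinant-Ratio Sampling (DRS) reads at most $3.93R$ for noiseless data, and is within a factor $8.93$ of optimal with noise. When slowly varying modes dominate, online recovery needs $(2-o(1))R$, so noiseless DRS is asymptotically within a factor two of the best online scheme. A variant obeys a fixed budget at every instant, with a larger constant and an additive $O(\log N)$ for $N$ sensors. In contrast, on a prescribed noiseless pattern of $M$ instants, online recovery can have $\sqrt M$ times the batch error, and this factor is sharp.**

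***Index Terms*—time-varying graph signal, differential smoothness, sampling strategy, online recovery, sensor scheduling**

## I. Introduction

### A. Motivation

A sensor network with limited energy or bandwidth reads only some of its sensors at each instant. Mao, Qiu, Li and Gu [1] recover the other entries using differential smoothness, which says that the change between consecutive snapshots varies little along the edges of a graph. They analyze uniform sampling, suggest adjusting the sampling weights according to earlier samples, and leave the optimal scheme as an open problem [1, Sec. IV-C].

They also distinguish batch recovery, which waits for the whole record, from online recovery, which does not. A monitoring system needs the latter. We therefore ask how many readings online recovery requires, which sensors should supply them, and how much could be saved by waiting.

### B. Related Works

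Differential smoothness was introduced in [2], together with batch and online algorithms. It was combined with a low-rank prior in [1] and given a Sobolev form in [3]. These works concentrate on recovery from a given pattern. Graph sensor scheduling under a subspace prior is studied in [4].

For batch recovery in Hilbert spaces, Dolbeault, Krieg and Ullrich [5] compare point samples with general linear measurements, using the solution of the Kadison–Singer problem [6]. The survey [7] covers later developments. The order of the noiseless batch rate can be deduced from such results, and we do not claim it as new. They do not provide online recovery, and Section V shows that a batch guarantee does not imply a comparable online one.

The closest method is the online row sampling of Cohen, Musco and Pachocki [8]. It maintains the spectral barriers of [9] along a stream and bounds the expected number of selected rows through a log-determinant. We use both ideas. In the present problem, that count assigns the right order to high graph frequencies but an additional logarithm to each very low one. It also concerns the total number of samples, with no limit at individual instants.

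In control, sparse schedules are designed to approximate Gramians [10], [11], and correlated random walks are scheduled for mean-square error [12], [13]. These objectives differ from the worst-case recovery error considered here.

Several of our tools are classical. The recovery filter is the central $H^\infty$ filter [14]. The batch lower bound is an eigenvalue count in the manner of Landau [15], and the online one uses a matrix Prüfer angle [16]. Our randomized rule is modeled on sequential sampling of determinantal processes [17].

### C. Contributions

All results concern the worst-case criterion (2) below, with the first snapshot known.

1) We give a deterministic online scheme whose average rate is at most $3.93R+5N/w$, where $w$ is the permitted noise gain (Theorem 1).

2) Over a long horizon, every deterministic scheme needs rate $\max\{R,N/w\}$. Online schemes obey a stronger bound, which approaches $2R$ when slow modes dominate (Theorem 2).

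3) For a prescribed noiseless pattern, the largest possible ratio of online to batch error is, as a supremum, exactly $\sqrt M$ (Theorem 3).

4) For $2<w<\infty$, a budget of $16R+3N/w+5\ln N+16$ readings at every instant suffices on an unbounded horizon (Theorem 4).

Section II fixes the model. Sections III and IV present DRS and analyze it. Section V treats patterns that are not designed for online use, Section VI treats fixed budgets, and Section VII concludes.

## II. Preliminaries

### A. Batch and Online Recovery

Let $L$ be the Laplacian of a weighted undirected graph on $N$ vertices. Write $\|z\|_A^2=z^{\mathsf T}Az$, and let $e_v$ be the $v$th coordinate vector. A signal is a sequence $X=(x_0,\dots,x_M)$ in $\mathbb R^N$. Its differential smoothness up to time $T$ is

$$\mathcal E_T(X)=\sum_{t=1}^T\|x_t-x_{t-1}\|_L^2. \tag{1}$$

The snapshot $x_0$ is given. Some such initialization is unavoidable online, because adding one vector to all snapshots does not change (1).

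At time $t\ge1$ a set $S_t$ of vertices is read. Let $J_t$ be its diagonal indicator matrix, and let $S$ be the set of all entries read. The readings are $y_t=J_t(x_t+\xi_t)$, where the noise $\xi_t$ is arbitrary.

Fix $\gamma>0$ and $w\in[1,\infty]$. A scheme with outputs $\hat x_t$ is *$(\gamma,w)$-accurate* if, for all signals and noises,

$$\sum_{t=1}^T\|x_t-\hat x_t\|^2\le\gamma^2\mathcal E_T(X)+w\sum_{t=1}^T\|J_t\xi_t\|^2 \tag{2}$$

holds at $T=M$. The value $w=\infty$ means that the data are noiseless and the last term is dropped.

A *batch scheme* may read entries in any order, choose them from earlier readings, and use any recovery map. An *online scheme* must also work chronologically and output $\hat x_t$ before reading a later entry. Schemes are deterministic unless stated otherwise. The *cost* of a scheme is the largest number of readings it takes on any input.

### B. The Nyquist Rate

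Let $K=\gamma^2L$ have eigenvalues $\kappa_1,\dots,\kappa_N$. With $1/0=\infty$, define

$$\varphi_i=2\arcsin\min\Big\{1,\frac1{2\sqrt{\kappa_i}}\Big\},\qquad R=\frac1\pi\sum_{i=1}^N\varphi_i. \tag{3}$$

The angle $\varphi_i$ is the temporal bandwidth of the $i$th graph mode at accuracy $\gamma$. Smooth graph modes may change quickly and have $\varphi_i=\pi$. Rough modes must change slowly and have $\varphi_i\approx\kappa_i^{-1/2}$.

### C. Two Matrix Facts

For $\Lambda\succ0$, the parallel sum $\Lambda:K=K-K(\Lambda+K)^{-1}K$ is positive semidefinite and satisfies

$$\|z\|^2_{\Lambda:K}=\min_u\{\|u\|_\Lambda^2+\|z-u\|_K^2\}. \tag{4}$$

For $\Gamma\succ0$, taking the two Schur complements of $\left[\begin{smallmatrix}\Lambda+K&-K\\-K&\Gamma+K\end{smallmatrix}\right]$ gives

$$\det(\Lambda+K)\det(\Gamma+\Lambda:K)=\det(\Gamma+K)\det(\Lambda+\Gamma:K). \tag{5}$$

We also use Finsler's lemma: a quadratic form that is positive definite on $\ker J$ becomes positive definite everywhere when $w\|Jz\|^2$ is added with $w$ large enough.

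## III. Sampling Method Based on a Determinant Ratio (DRS)

### A. Problem Formulation

For signals with $x_0=0$, put

$$q_T(X)=\sum_{t=1}^T\big(\|x_t-x_{t-1}\|_K^2+w\|J_tx_t\|^2-\|x_t\|^2\big). \tag{6}$$

When $w=\infty$, this form is restricted to signals vanishing on $S$. When $w<\infty$, define

$$H_1=K,\qquad \Lambda_t=H_t+wJ_t-I,\qquad H_{t+1}=\Lambda_t:K, \tag{7}$$

for as long as $\Lambda_t\succ0$.

**Proposition 1.**

*(a) Let $S$ be the pattern that a $(\gamma,w)$-accurate scheme uses when $x_0$ and all readings are zero. Then $q_M\succeq0$. If the scheme is online, then $q_T\succeq0$ for all $T\le M$.*

*(b) Let $w<\infty$. The forms $q_1,\dots,q_M$ are positive definite if and only if $\Lambda_1,\dots,\Lambda_M$ are. In that case the online estimates*

$$\hat x_0=x_0,\qquad \hat x_t=\hat x_{t-1}+w(\Lambda_t+I)^{-1}(y_t-J_t\hat x_{t-1}) \tag{8}$$

*satisfy (2) for every $T\le M$.*

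*Proof.* (a) The signal $X$ with noise $-X$, and the signal $-X$ with noise $X$, both produce zero readings. They therefore produce the same output. Averaging their two inequalities (2) gives $q_M(X)\ge0$. For an online scheme, apply this argument up to time $T$, continuing each signal constantly and without noise afterwards. For $w=\infty$, use signals that vanish on $S$ up to the time considered.

(b) Suppose that $\Lambda_1,\dots,\Lambda_{T-1}\succ0$. Eliminate $x_1,\dots,x_{T-1}$ from $q_T$ in turn. The pivots are $\Lambda_t+K\succ0$, and by (4) the remaining form is $x_T^{\mathsf T}\Lambda_Tx_T$. The equivalence follows by induction.

The vector $\hat x_t$ minimizes the nonnegative quadratic
$$\|z-\hat x_{t-1}\|_{H_t}^2+w\|J_tz-y_t\|^2,$$
whose matrix is $\Lambda_t+I$. Put $r_t=x_t-\hat x_t$. Evaluating at $z=x_t$ and using (4) gives
$$\|r_t\|_{\Lambda_t}^2+\|r_t\|^2\le\|r_{t-1}\|^2_{\Lambda_{t-1}}+\|x_t-x_{t-1}\|_K^2+w\|J_t\xi_t\|^2.$$
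The first term on the right is absent for $t=1$. Summing over $t$ proves (2). ∎

The design problem is thus to keep every $\Lambda_t$ positive definite with few readings.

### B. Solver

At each instant we give every vertex a provisional weight $a>1$, which makes the matrix positive definite. We then visit the vertices one at a time. Reading a vertex replaces its weight by $w$, and skipping it replaces the weight by zero. Call the current matrix $F$.

A second matrix $G$ records the same decisions. It starts from a larger provisional weight $b$ and contains an extra term $\Pi$ that represents the future. At vertex $v$, set $f=(F^{-1})_{vv}$, $g=(G^{-1})_{vv}$ and

$$p=\frac aw+\Big(1-\frac aw\Big)af,\qquad p'=\frac bw+\Big(1-\frac bw\Big)bg. \tag{9}$$

The decision compares these two numbers.

**TABLE I: The procedure of DRS**

> **Input:** $L$, $\gamma$, $5<w<\infty$, $x_0$.
>
> **Initialization:** $a=1.01$, $b=5$, $\Pi=2(I+K)^{1/2}-2I$, $H_1=K$, $\hat x_0=x_0$.
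>
> **For** $t=1,2,\dots$:
>
> 1) Set $F=H_t+(a-1)I$ and $G=H_t+(b-1)I+\Pi$.
> 2) For $v=1,\dots,N$, compute (9).
>    - If $p\ge p'$, read $v$. Add $(w-a)e_ve_v^{\mathsf T}$ to $F$ and $(w-b)e_ve_v^{\mathsf T}$ to $G$.
>    - Otherwise skip $v$. Subtract $ae_ve_v^{\mathsf T}$ from $F$ and $be_ve_v^{\mathsf T}$ from $G$.
> 3) Set $\Lambda_t=F$, output $\hat x_t$ by (8), and set $H_{t+1}=\Lambda_t:K$.

### C. Complexity Analysis

After $\Pi$ is computed, each instant requires a constant number of inversions and $2N$ rank-one inverse updates. This takes $O(N^3)$ arithmetic operations and $O(N^2)$ memory. The decisions depend on neither the data nor the horizon. If the gains in (8) are computed in advance, recovery takes $O(N(1+|S_t|))$ operations at time $t$.

## IV. Performance Analysis

### A. Sampling Rate of DRS

We first analyze one instant with general parameters. Put

$$\beta=\frac{w-a}{w-b},\qquad \zeta=\frac ba\,\beta,\qquad\text{so that}\quad\beta=1+\frac aw(\zeta-1). \tag{10}$$

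**Proposition 2.** *Let $1<a\le b<w<\infty$ and $\Pi,H_t\succeq0$. Steps 1 and 2 of Table I end with $F=\Lambda_t\succ0$, and*

$$\zeta^{|S_t|}\,\frac{\det(\Lambda_t+\Pi)}{\det\Lambda_t}\le\beta^N\,\frac{\det(H_t+(b-1)I+\Pi)}{\det(H_t+(a-1)I)}. \tag{11}$$

*If each vertex is instead read with probability $\min\{1,p\}$, then $\Lambda_t\succ0$ still holds surely, and (11) holds with its left side replaced by its expectation.*

*Proof.* Initially $F\succ0$. Throughout the sweep,
$$G-F=\Pi+(b-a)\sum_{u\text{ unvisited}}e_ue_u^{\mathsf T}.$$
Suppose that $F\succ0$ when $v$ is visited. Then $G\succeq F+(b-a)e_ve_v^{\mathsf T}$, so the Sherman–Morrison formula gives
$$g\le\frac f{1+(b-a)f},\qquad bg-1\le\frac{af-1}{1+(b-a)f}.$$
Moreover,
$$p-1=(1-a/w)(af-1),\qquad p'-1=(1-b/w)(bg-1).$$
Hence $af\ge1$ implies both $p\ge1$ and $p\ge p'$. Under either rule, $v$ can therefore be skipped only when $af<1$. In that case $F-ae_ve_v^{\mathsf T}\succ0$. Reading also preserves positivity, so $G\succeq F\succ0$ throughout.

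Consider
$$\Psi=\zeta^{\#\text{read}}\,\beta^{-\#\text{visited}}\,\frac{\det G}{\det F}.$$
Reading multiplies $\det F$ by $1+(w-a)f=wp/a$. Skipping multiplies it by $1-af=w(1-p)/(w-a)$. The same formulas hold for $G$ with $b$ and $p'$. Consequently $\Psi$ is multiplied by
$$\frac{p'}p\ \text{ on reading},\qquad\frac{1-p'}{1-p}\ \text{ on skipping}.$$

The deterministic rule always takes a factor of at most one. Under the random rule, the mean factor is $p'+(1-p')=1$ if $p<1$, and is $p'/p\le1$ otherwise. Comparing the initial and final values of $\Psi$ gives (11). ∎

**Theorem 1.** *For every weighted graph, $\gamma>0$ and $w\in[1,\infty]$, there is an online scheme with a data-independent pattern such that, for every $T$, inequality (2) holds and*

$$\sum_{t=1}^T|S_t|\le\Big(3.93R+\frac{5N}w\Big)T. \tag{12}$$

*For $5<w<\infty$ the scheme is DRS. For $w=\infty$ it is DRS run with the finite weight $5000N/R$.*

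*Proof.* If $w\le5$, read everything and output the readings. Now let $5<w<\infty$. Propositions 1 and 2 give (2), so it remains to count.

Put $\Gamma=\Pi+4I$ and $\epsilon=a-1=0.01$. Checking each eigenvalue of $K$ shows that
$$\Gamma:K=\Pi,\qquad K+\Gamma=\big(I+(I+K)^{1/2}\big)^2.$$
Define $\rho_0=1$, $\rho_t=\det(\Lambda_t+\Pi)/\det\Lambda_t\ge1$, and
$$\Delta=\frac{\det(K+\Gamma)}{\det(K+\epsilon I)}.$$
For $t\ge2$, apply (5) once with $\Gamma$ and once with $\epsilon I$, and divide:
$$\frac{\det(H_t+\Gamma)}{\det(H_t+\epsilon I)}=\Delta\,\frac{\det(\Lambda_{t-1}+\Pi)}{\det(\Lambda_{t-1}+(\epsilon I):K)}\le\Delta\rho_{t-1}.$$
For $t=1$ the left side equals $\Delta$. Thus (11) gives $\zeta^{|S_t|}\rho_t\le\beta^N\Delta\rho_{t-1}$, and telescoping yields
$$\sum_{t=1}^T|S_t|\le T\,\frac{\ln\Delta+N\ln\beta}{\ln\zeta}.$$

We claim that

$$\ln\frac{(1+\sqrt{1+\kappa_i})^2}{\kappa_i+0.01}\le2\varphi_i. \tag{13}$$

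If $\kappa_i\ge1/4$, the left side is at most
$$2\operatorname{arsinh}(\kappa_i^{-1/2})\le2\kappa_i^{-1/2}=4\sin(\varphi_i/2)\le2\varphi_i.$$
If $\kappa_i<1/4$, it is less than $\ln450<2\pi=2\varphi_i$. Summing (13) gives $\ln\Delta\le2\pi R$.

Next, $\ln\zeta\ge\ln(5/1.01)$ and $2\pi/\ln(5/1.01)<3.929$. Finally, by (10),
$$\ln\beta=\int_1^\zeta\frac{as}{w-a+as}\,\frac{ds}s\le\frac bw\ln\zeta,$$
because the first fraction in the integrand increases to $b/w$. The average rate is therefore at most $3.929R+5N/w$.

For noiseless data, the weight $5000N/R$ makes the second term equal to $0.001R$. ∎

### B. Necessary Sampling Rate

**Theorem 2.** *Consider a $(\gamma,w)$-accurate scheme on $M$ instants, on any weighted graph.*

*(a) Its cost is at least $MR-N$. If $w<\infty$, its cost is also at least $(MN-\operatorname{tr}K)/w$.*

*(b) If the scheme is online, then for every $\psi\in(0,\pi]$ its cost is at least*

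$$\frac{2M}{\pi+\psi}\sum_{i=1}^N\min\{\varphi_i,\psi\}-N. \tag{14}$$

*Proof.* Take the pattern $S$ from Proposition 1(a).

(a) Without its sampling term, the form $q_M$ has eigenvalues
$$4\kappa_i\sin^2\frac{(2j-1)\pi}{4M+2}-1,\qquad 1\le i\le N,\quad 1\le j\le M.$$
These are negative for $j\le M\varphi_i/\pi$, so at least $MR-N$ of them are negative. The form is nonnegative on the signals vanishing on $S$, a subspace of codimension $|S|$. Hence $|S|\ge MR-N$.

For the second bound, take $x_t=e_v$ for all $t\ge1$. If $v$ is read $n_v$ times, then $K_{vv}+wn_v-M\ge0$. Sum over $v$.

(b) We construct an angle that falls by a fixed amount at each instant, while each reading can restore at most $(\pi+\psi)/2$.

Choose $0<\phi_i<\min\{\varphi_i,\psi\}$. Let $\Phi$ have the eigenvectors of $K$ and the eigenvalues $\phi_i$. Put
$$C=\cos\Phi,\qquad B=\sin\Phi\succ0,\qquad \tilde K=(2I-2C)^{-1}\succ K.$$
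Replacing $K$ by $\tilde K$ makes every $q_T$ positive definite. If $w=\infty$, Finsler's lemma lets us pass to a finite $w$. By Proposition 1(b), the recursion (7) with $\tilde K$ has $\Lambda_t\succ0$ for all $t\le M$.

Define
$$W_t=I-H_t^{-1},\qquad W_t^+=I-(H_t+wJ_t)^{-1}.$$
Then $0\prec W_t^+\prec I$, and $W_t^+-W_t$ is positive semidefinite of rank at most $|S_t|$. Since $H_{t+1}^{-1}=\Lambda_t^{-1}+\tilde K^{-1}$, we have
$$W_1=2C-I,\qquad W_{t+1}=2C-(W_t^+)^{-1}.$$

For real symmetric $W$, set
$$Y(W)=B^{-1/2}(W-C)B^{-1/2},\qquad \vartheta(W)=\operatorname{tr}\arctan Y(W).$$
We claim that, for all $W\succ0$,

$$\vartheta(2C-W^{-1})=\vartheta(W)-\operatorname{tr}\Phi. \tag{15}$$

Put $Z=C+\mathrm iB=e^{\mathrm i\Phi}$. The argument of $\det(W-Z)$ is $\vartheta(W)-N\pi/2$ modulo $2\pi$. Also,
$$2C-W^{-1}-Z=Z^{-1}(W-Z)W^{-1}.$$
Taking determinants proves (15) modulo $2\pi$. Both sides of (15) are continuous on the connected set $W\succ0$. At $W=I$ both equal $-\operatorname{tr}\Phi/2$, which proves the claim.

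Now $Y(W_t^+)\preceq\tan(\Phi/2)$, so each of its eigenvalues has arctangent at most $\psi/2$. List eigenvalues in decreasing order and put $k=|S_t|$. By Weyl's inequality, the $(j+k)$th eigenvalue of $Y(W_t^+)$ is at most the $j$th eigenvalue of $Y(W_t)$. Every arctangent exceeds $-\pi/2$, so
$$\vartheta(W_t^+)-\vartheta(W_t)\le|S_t|\,\frac{\pi+\psi}2.$$
Sum over $t$, using (15), $\vartheta(W_1)\le0$ and $\vartheta(W_{M+1})\ge-N\pi/2$. This gives
$$|S|\,\frac{\pi+\psi}2\ge M\sum_i\phi_i-\frac{N\pi}2.$$
Letting $\phi_i\uparrow\min\{\varphi_i,\psi\}$ proves (14). ∎

### C. Optimality of the Sampling Strategy

Let $r_{\rm b}$ and $r_{\rm o}$ be the upper limits, as $M\to\infty$, of the least batch and online costs divided by $M$. Theorems 1 and 2 give

$$\max\{R,N/w\}\le r_{\rm b}\le r_{\rm o}\le3.93R+5N/w. \tag{16}$$

On every graph, our online scheme is thus within a factor $3.93$ of the best batch rate without noise, and within $8.93$ with noise.

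We say that *slow modes dominate* along a sequence of graphs and accuracies if, for each fixed $\psi>0$,
$$\frac{\sum_i\min\{\varphi_i,\psi\}}{\sum_i\varphi_i}\to1.$$
In this case (14) gives $r_{\rm o}\ge(2-o(1))R$. Noiseless DRS is then within a factor $1.965+o(1)$ of the best online rate.

Unweighted square grids with $\gamma\to\infty$ and $N/\gamma\to\infty$ are an example. Their ordered Laplacian eigenvalues are of order $(i-1)/N$. Hence $R$ is of order $N/\gamma$, while only $O_\psi(1+N/\gamma^2)$ modes have $\varphi_i>\psi$.

**Remark 1.** *The rates $R$ and $2R$ are asymptotically attained on stars.* Take an unweighted star and noiseless data, with $\gamma\to\infty$ and $N/\gamma\to\infty$. Slow modes dominate, and $R\sim N/(\pi\gamma)$. Read the center at every instant, and read the leaves every $P$ instants and at the last one. The energy (1) splits into scalar energies of the leaf-minus-center differences.

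Holding the last observed difference is accurate when $2\gamma\sin\frac\pi{4P-2}\ge1$. Linear interpolation is accurate when $2\gamma\sin\frac\pi{2P}\ge1$. These conditions come from the least eigenvalues of a path with one and two fixed ends, respectively. Thus $r_{\rm o}\sim2R$ and $r_{\rm b}\sim R$. The supremum of the noiseless ratio $r_{\rm o}/r_{\rm b}$ therefore lies between $2$ and $3.93$.

**Remark 2.** *Randomization saves at most a constant factor.* Suppose that a randomized adaptive scheme satisfies the noiseless form of (2) only in expectation, with at most $n$ expected readings for each signal. We use the standard averaging argument, as in [18].

Let $X$ be standard Gaussian on the negative eigenspace in the proof of Theorem 2(a), and let $d$ be its dimension. Given the random seed and $k$ readings, $X$ remains standard Gaussian on an affine space of dimension at least $d-k$. The mean squared error is therefore at least $d-n$. Comparing with (2) shows that $n$ is at least the sum of the absolute values of the negative eigenvalues. Hence
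$$\liminf_{M\to\infty}\frac nM\ge\frac1\pi\sum_i\int_0^{\varphi_i}\Big(1-4\kappa_i\sin^2\frac\omega2\Big)d\omega\ge\frac R2.$$
The last step uses $4\kappa_i\sin^2(\varphi_i/2)\le1$ and $\tan(\varphi_i/2)\ge\varphi_i/2$.

**Remark 3.** Theorem 2 allows signals of any rank. Applying the eigenvalue count to signals supported on one vertex, which have rank one, gives the same first bound with the numbers $K_{vv}$ in place of $\kappa_i$. On square grids with $1\le\gamma\le N$, both rates are of order $N/\gamma$. There, the low-rank prior of [1] can reduce the noiseless rate by at most a constant factor.

## V. Comparison with Related Works

### A. Batch Recovery on a Prescribed Pattern

The small gap in (16) depends on designing the pattern. For a prescribed pattern $S$ and noiseless data, let $\gamma_{\rm b}(S)$ and $\gamma_{\rm o}(S)$ be the infima of the accuracies $\gamma$ attainable by batch and online recovery.

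**Theorem 3.** *For every graph and every pattern on $M\ge2$ instants,*
$$\gamma_{\rm o}(S)\le\sqrt M\,\gamma_{\rm b}(S).$$
*For each $M$, the factor $\sqrt M$ cannot be reduced, even on unweighted stars.*

*Proof.* Let $c_T$ be the least constant, possibly infinite, such that
$$\sum_{t\le T}\|x_t\|^2\le c_T^2\,\mathcal E_T(X)$$
whenever $x_0=0$ and $X$ vanishes on $S$ up to time $T$. Proposition 1 and Finsler's lemma give $\gamma_{\rm o}=\max_{T\le M}c_T$ and $\gamma_{\rm b}\ge c_M$.

The error of minimum-energy interpolation vanishes on $S$. By orthogonality, its energy is at most $\mathcal E_M(X)$. Thus $\gamma_{\rm b}=c_M$.

For $T<M$, extend a signal by zero after time $T$. By the Cauchy–Schwarz inequality, this adds energy $\|x_T\|_L^2\le T\mathcal E_T(X)$. Hence $c_T^2\le(T+1)c_M^2\le Mc_M^2$.

For sharpness, take a star, fix a leaf $u$, and put $T=M-1$. Read every vertex except $u$ before time $T$, only $u$ at time $T$, and every vertex at time $M$. Let $d_v(t)$ be the value at leaf $v$ minus the value at the center.

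Choose $d_u(t)=t/T$ and all other differences zero, with the center values chosen so that the signal vanishes on $S$. The energy up to time $T$ is $1/T$, and $N-1$ entries of $x_T$ equal $-1$. Therefore $c_T^2\ge(N-1)T$.

Conversely, suppose that $X$ vanishes on the whole pattern and $\mathcal E_M(X)=1$. Then $d_u(0)=d_u(M)=0$, which gives $d_u(t)^2\le t(M-t)/M$. The other differences are supported at time $T$ and satisfy $\sum_{v\ne u}d_v(T)^2\le1/2$. Separating the common offset $-d_u(T)$ at time $T$ from the remaining terms yields
$$c_M\le\sqrt{(N-1)T/M}+M.$$
As $N\to\infty$, the ratio $c_T/c_M$ tends to $\sqrt M$. ∎

### B. Uniform Sampling

The strategy analyzed in [1] draws a fixed number of vertices independently at each instant. If that number is less than $N$, the probability that the resulting pattern admits $(\gamma,w)$-accurate recovery tends to zero as $M\to\infty$.

Indeed, with probability tending to one, a given vertex $v$ is unread for $\ell>2K_{vv}$ consecutive instants. The signal equal to $e_v$ on this gap and zero elsewhere has $q_M\le2K_{vv}-\ell<0$. The same argument applies to any fixed importance weights that leave some vertex unread with positive probability. This supports the suggestion in [1] that the weights should respond to earlier samples.

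## VI. Randomized DRS (RDRS)

DRS controls the average number of readings, whereas [1] fixes the number at each instant. To treat that constraint, set $a=2$ and read each visited vertex with probability $\min\{1,p\}$. We call this rule RDRS. It does not use $G$, so Proposition 2 applies to it for every admissible $b$ and $\Pi$.

**Theorem 4.** *Consider any weighted graph, $\gamma>0$ and $2<w<\infty$. Put $m=2\pi R+2N/w+2$.*

*(a) Every realization of RDRS satisfies (2) for every $T$. For $0<\delta<1$ and $\ell=\ln(M/\delta)$, with probability at least $1-\delta$,*
$$\max_{t\le M}|S_t|\le m+\sqrt{2m\ell}+\ell/3.$$

*(b) There is an infinite data-independent pattern for which (8) satisfies (2) for every $T$ and*
$$|S_t|\le16R+3N/w+5\ln N+16\qquad\text{for every }t.$$

*Proof.* Accuracy follows from Propositions 1 and 2. Put $P_0=0$ and $P_t=\Lambda_t^{-1}$. Let $\Theta$ have the eigenvectors of $K$ and the eigenvalues
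$$\theta_i=\max\{1/N,\min\{1,\kappa_i^{-1/2}\}\}.$$
Set $A=I-\Theta$, $D=\Theta(I-A^2)$ and $\tau=\operatorname{tr}\Theta$. Then $\tau\le\min\{N,\pi R+1\}$.

We first show that

$$(H_t+I)^{-1}\preceq AP_{t-1}A+D. \tag{17}$$

By (4),
$$h^{\mathsf T}(H_t+I)^{-1}h=\max_{z,u}\{2h^{\mathsf T}z-\|u\|^2_{\Lambda_{t-1}}-\|z-u\|_K^2-\|z\|^2\},$$
where $u=0$ for $t=1$. In the linear term, substitute $z=Au+A(z-u)+\Theta z$, and maximize separately over $u$, $z-u$ and $z$. Since $\kappa_i^{-1}\le\theta_i^2$ whenever $\theta_i<1$, the result is at most
$$h^{\mathsf T}(AP_{t-1}A+A^2\Theta^2+\Theta^2)h.$$
The inequality $A^2\preceq A$ gives $A^2\Theta^2+\Theta^2\preceq D$, proving (17).

Let $\mathbb E_s$ denote expectation given the decisions up to time $s$, and put $\Pi'=\Pi+(b-2)I$. The determinant ratio on the right of (11) equals $\det(I+\Pi'(H_t+I)^{-1})$. By (17), and the monotonicity and concavity of $\ln\det$,
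$$\mathbb E_{t-1}\big[\zeta^{|S_t|}\det(I+\Pi P_t)\big]\le\beta^Ne^{\operatorname{tr}(\Pi'D)}\det(I+A\Pi'AP_{t-1}).$$

For $b=2$ we have $\beta=\zeta=1$. Iterate backwards from $\Pi=I$, using $\sum_{j\ge0}A^{2j}D=\Theta$. For $s<t$, this gives

$$\mathbb E_s\det(I+P_t)\le e^\tau\det(I+A^{2(t-s)}P_s). \tag{18}$$

Alternatively, use $\Pi=0$ and a general $b$ at time $t$, and $b=2$ at all earlier times. As $b$ ranges over $[2,w)$, $\zeta$ ranges over $[1,\infty)$. Also, (10) gives $b-2\le2(\zeta-1)$ and $\beta^N\le e^{2N(\zeta-1)/w}$. Hence

$$\mathbb E_s\zeta^{|S_t|}\le e^{m(\zeta-1)}\det(I+2(\zeta-1)P_s). \tag{19}$$

(a) With $s=0$, inequality (19) is the moment bound of a Poisson variable of mean $m$. Bernstein's tail bound and a union bound over $t$ prove the claim.

(b) Call $P_s$ *good* if $\det(I+P_s)\le8e^\tau$. The initial state is good. From a good state, run RDRS for a block of $2N^2$ instants.

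At the end of the block, $A^{2(t-s)}\preceq\eta I$ with $\eta=e^{-4N}$. Expanding the determinant in the eigenvalues of $P_s$ gives
$$\det(I+\eta P_s)\le1+\eta\det(I+P_s)\le2.$$
By (18) and Markov's inequality, the final state fails to be good with probability at most $1/4$.

Let $k=16R+3N/w+5\ln N+16$. Taking $\zeta=3/2$ in (19) gives, at each instant of the block,
$$\Pr(|S_t|>k)\le8e^{\tau+m/2}(2/3)^k\le\frac1{8N^2}.$$
The last inequality follows from $\tau+m/2\le2\pi R+N/w+2$ and $\ln(3/2)>0.405$.

With probability at least $1/2$, the block therefore respects the budget and ends in a good state. Redraw it until this happens, and continue with the next block. No data are involved, so the redrawing can be done in advance. ∎

Additional readings only increase the forms $q_T$, so an integer budget of at most $N$ can be filled exactly. By Theorem 2, the budget in (b) has the optimal order whenever $R+N/w\ge\ln N$.

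## VII. Conclusions

For worst-case squared error with a known first snapshot, the optimal long-run sampling rate under differential smoothness is $R+N/w$ up to a universal factor, on every weighted graph. DRS attains this order online, using at most $3.93$ times the optimal batch rate for noiseless data. On a prescribed pattern, by contrast, online recovery can multiply the error by $\sqrt M$.

We have not determined the best universal constant, which lies between $2$ and $3.93$ in the noiseless case. We also do not know whether the additive $\ln N$ in the fixed-budget result is necessary.
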